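# EXACT CANCELLATION OF CLUSTER IMBALANCE: A CONVERSE FOR SIGN DESCENT AND MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign descent and Muon cancel the frequencies of orthogonal gradient clusters that are aligned with coordinates or with singular vectors. We ask whether steepest descent in another norm could do the same for a different kind of structure. We model each cluster by one direction, and call an orthonormal family of clusters *balanced* if the update advances each of them by one unit, whatever the frequencies. We prove that if every gradient lies in the span of a balanced family, then the parameters split into fixed orthogonal blocks. On each block that balances four or more clusters, the optimizer is idealized Muon on one of ten classical families of matrices. No matrix shape, symmetry or smoothness is assumed. For tame norms, which include all semialgebraic ones, a local version holds at almost every gradient in a balanced span. The local version extends to tame convex rules that rescale each cluster nonlinearly and leave other directions untouched. In these settings, handling $m$ clusters with $N$ parameters requires at least $m^2/(2N-m)$ blocks.

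## 1 INTRODUCTION

Many optimizers can be read as steepest descent in a norm (Bernstein and Newhouse, 2024; Pethick et al., 2025). The $\ell_\infty$ norm gives sign descent, the usual proxy for Adam. The spectral norm gives idealized Muon (Jordan et al., 2024). This reading offers a continuum of other optimizers, and does not say what is special about these two.

One explanation is that they correct for unequal frequencies in the data (Kunstner et al., 2024; Wang et al., 2026). Anonymous (2027) observes that per-sample gradients form nearly orthogonal clusters of very different sizes, and gives two sufficient assumptions under which the sizes cancel. Sign descent cancels them if the clusters are axis-aligned. Muon cancels them if the clusters are spectrally aligned, meaning that they have orthogonal row spaces and orthogonal column spaces. Measurements support these assumptions only in part, so it is natural to look for a norm that needs a different one.

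Our question is therefore the converse: which norms cancel cluster frequencies, and what structure do they require of the clusters?

### 1.1 CONTRIBUTIONS

We start from a Euclidean space with no preferred coordinates and no matrix shape, and derive both kinds of alignment from exact cancellation. Throughout, each cluster is a single direction.

**A classification.** Suppose that every gradient is a mixture of orthogonal clusters that the norm balances. We show that the optimizer then acts independently on fixed orthogonal blocks, and is Muon on every block with at least four clusters (Theorem 1). Sign descent is the case of one-dimensional blocks.

**Necessity of alignment.** For tame norms we drop the hypothesis on all gradients. Outside a null set of gradients, balanced clusters are aligned with local blocks, and are spectrally aligned within each block that holds at least four of them (Theorem 2). A single block of dimension $N$ holds fewer than $\sqrt{2N}$ clusters.

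**Partial normalization.** The same local structure is forced on tame convex rules that only reduce the imbalance, provided that they rescale each cluster separately and nonlinearly, and do not move in other directions (Theorem 3).

## 2 NORMALIZED UPDATES AND BALANCED CLUSTERS

Let $V$ be a Euclidean space of dimension $N$, with length $|\cdot|$. A *frame* is an orthonormal family $e_1,\dots,e_m$ in $V$.

**Condition 1.** *The optimizer is $w_{t+1}=w_t-\eta\,\Phi(G_t)$, where $G_t$ is the averaged gradient and $\Phi(G)\in\partial F(G)$ for a norm $F$ on $V$.*

This is steepest descent in the norm dual to $F$. Sign descent has $F=\|\cdot\|_1$, and Muon has the nuclear norm.

Every odd, monotone, scale-invariant rule with $\langle\Phi(G),G\rangle>0$ for $G\ne0$ has this form. Indeed, letting $\lambda\downarrow0$ in $\langle\Phi(G)-\Phi(Y),G-\lambda Y\rangle\ge0$ shows that $\langle\Phi(G),G\rangle=\max_Y\langle\Phi(Y),G\rangle$, which is a norm.

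**Example 1.** *Given a frame, frequencies $\pi_k>0$ and differentiable scalar losses $h_k$, let*
$$\mathcal L(w)=\sum_{k=1}^m\pi_k\,h_k(x_k),\qquad x_k=\langle e_k,w\rangle .$$

The running example of Anonymous (2027) is the case $e_k=u_kv_k^\top$ with quadratic losses. The gradient is $\sum_kt_ke_k$ with $t_k=\pi_kh_k'(x_k)$. The imbalance disappears if, whenever no $t_k$ vanishes, the update is
$$x_k\leftarrow x_k-\eta\operatorname{sign}h_k'(x_k).$$
Since $F(G)=\langle\Phi(G),G\rangle$, this holds for all frequencies and losses exactly when $F$ has the following property.

**Definition 1** (Balanced frame)**.** *A frame is balanced by $F$ if*
$$F\Big(\sum_kt_ke_k\Big)=\sum_k|t_k|\qquad\text{for all }t\in\mathbb R^m .$$
*A frame covers $G$ if $G=\sum_kb_ke_k$ with all $b_k>0$.*

Any nonzero vector in the span of a balanced frame is covered by one, after changing signs and dropping terms.

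### 2.1 Ten families of matrices

A *matrix space of rank $m$* is one of the following real vector spaces. Here $\mathbb H$ denotes the quaternions and $E_{kl}$ the matrix units.

| Matrices | Entries | Standard frame $Z_1,\dots,Z_m$ |
|---|---|---|
| all $m\times n$, $n\ge m$ | $\mathbb R,\mathbb C,\mathbb H$ | $E_{kk}$ |
| Hermitian $m\times m$ | $\mathbb R,\mathbb C,\mathbb H$ | $E_{kk}$ |
| symmetric $m\times m$ | $\mathbb C$ | $E_{kk}$ |
| skew-Hermitian $m\times m$ | $\mathbb H$ | $iE_{kk}$ |
| skew-symmetric $n\times n$, $m=\lfloor n/2\rfloor$ | $\mathbb R,\mathbb C$ | $E_{2k-1,2k}-E_{2k,2k-1}$ |

The inner product is $\operatorname{Re}\operatorname{tr}(XY^*)$, and $\sigma_1,\dots,\sigma_m$ are the singular values. In the last row we halve the inner product and keep one singular value from each equal pair.

*Muon* on such a space is the rule with $F=\sum_k\sigma_k$, whose update is the polar factor. Real rectangular matrices give the usual method. The other nine families are its restrictions to spaces of structured real matrices.

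A frame is *spectrally aligned* if, up to order, $e_k=\pm AZ_kB$ for unitary matrices $A,B$. Then $e_k^*e_l=0$ and $e_ke_l^*=0$ for $k\ne l$, as in Assumption 4 of Anonymous (2027).

**Limitations.** Definition 1 asks for exact cancellation, and our only approximate result is qualitative. Momentum is allowed, since $G_t$ may be any linear average of gradients. Rules with further adaptive state, such as Adam's second moment, and rules that inspect per-sample gradients are not classified.

## 3 WHICH NORMS CANCEL THE IMBALANCE

### 3.1 Norms that cover every gradient

Sign descent and Muon share a property: each decomposes every gradient into clusters that it balances. This property almost determines them.

**Theorem 1.** *Let $F$ be any norm on $V$ such that every nonzero gradient is covered by a balanced frame. Then there is an orthogonal decomposition $V=V_1\oplus\dots\oplus V_J$ such that*
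$$F(G)=\sum_jF(G_j)\qquad\text{for all }G,$$
*where $G_j$ is the projection of $G$ on $V_j$. Let $m_j$ be the largest size of a balanced frame in $V_j$. Then $\dim V_j\ge m_j(m_j+1)/2$. If $m_j\ge4$, a linear isometry identifies $V_j$ with a matrix space of rank $m_j$ on which $F=\sum_k\sigma_k$.*

*Conversely, Muon on any matrix space has the covering property, and the property is preserved by such orthogonal sums.*

*Proof sketch.* On an open set, write $G=\sum_kb_k(G)e_k(G)$. We show that $\nabla b_k=e_k$ and that the Hessians of the $b_k$ commute. If $G$ moves along a common eigenvector, each $e_k$ turns toward that vector at some rate $n_k$. Convexity of $F$ gives
$$\Big(\sum_kn_k\operatorname{sign}t_k\Big)\Big(\sum_kn_kt_k\Big)\ge0\qquad\text{for all }t.$$
Letting one cluster be far more frequent than the others shows that each nonzero $|n_k|$ is at least the sum of the rest. Clusters can therefore turn only alone, or in pairs at equal speed.

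It follows that the level sets of $b$ have the principal curvatures $1/b_k$ and $1/(b_k\pm b_l)$, up to sign, that appear in the perturbation theory of singular vectors. A regularity argument shows that their multiplicities are constant and that the level sets are smooth. They are then isoparametric submanifolds, which Thorbergsson (1991) classified in codimension at least three. The full proof is in Appendix D. □

A block with $m_j=1$ is normalized gradient descent. Theorem 1 thus contains sign descent, row normalization and layerwise Muon.

Small blocks allow further examples. On $\mathbb R^p\times\mathbb R^q$, the norm $\sqrt2\max(|x|,|y|)$ balances the pair $(x,\pm y)/\sqrt2$ for all unit vectors $x,y$. Hermitian $3\times3$ matrices over the octonions give an exceptional block with three clusters.

### 3.2 Norms that cover only some gradients

A norm could be useful without covering everything. For norms that can be written down, the same structure appears at almost every gradient they do cover.

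**Condition 2** (Tameness)**.** *The graph of $F$ is definable in the real exponential field. That is, it can be described by finitely many arithmetic operations, exponentials, inequalities, logical connectives and quantifiers over the reals.*

This includes all semialgebraic norms, and the $\ell_p$, Schatten, mixed and induced norms.

**Theorem 2.** *Let $F$ be a tame norm. For almost every $G$, and for every balanced frame $e_1,\dots,e_m$ covering $G$, there are a neighborhood $U$ of $G$ and an orthogonal decomposition $V=V_1\oplus\dots\oplus V_J$ with the following properties.*

*(a) Each $e_k$ lies in one block. The block $V_j$ contains $m_j\ge1$ of them, and $\dim V_j\ge m_j(m_j+1)/2$.*

*(b) $F(Y)=\sum_jF(Y_j)$ for all $Y\in U$.*

*(c) If $m_j\ge4$, a linear isometry identifies $V_j$ with a matrix space of rank $m_j$. The clusters in $V_j$ are spectrally aligned, and $F(Y_j)=\sum_k\sigma_k(Y_j)$ for all $Y\in U$.*

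The conclusion has to be local, because a norm can be altered away from a given cone. The theorem says nothing about norms whose balanced frames cover only a null set.

### 3.3 Consequences

**Corollary 1** (Many clusters require many blocks)**.** *In Theorem 2, and in Theorem 1 with $m$ the largest size of a balanced frame,*
$$J\ \ge\ \frac{m^2}{2N-m}.$$

Beyond $\sqrt{2N}$ clusters, some form of axis alignment is therefore unavoidable. This bears on why output layers are treated differently from hidden layers. On a $c\times d$ layer, a norm as in Theorem 1 that balances one cluster for each of $c$ tokens needs at least $c/(2d-1)$ fixed blocks. For the dimensions of Pythia-1B, $c=50{,}304$ and $d=2{,}048$, this is at least 13 blocks.

The classification is also stable when orthogonality and cancellation are both approximate.

**Corollary 2** (Stability)**.** *For every $N$ and $\gamma>0$ there is an $\varepsilon>0$ with the following property. Let $F$ be a norm on $\mathbb R^N$. Suppose that every vector lies in the span of unit vectors $e_k$ with $|\langle e_k,e_l\rangle|\le\varepsilon$ for $k\ne l$ and*
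$$(1-\varepsilon)\|t\|_1\le F\Big(\sum_kt_ke_k\Big)\le(1+\varepsilon)\|t\|_1\qquad\text{for all }t.$$
*Then $F$ is within a factor $1+\gamma$ of a norm satisfying the hypothesis, and hence the conclusion, of Theorem 1.*

## 4 PARTIAL NORMALIZATION

Clipping, Schatten powers and damped Muon reduce the imbalance without removing it. They have the form $\Phi\in\partial F$ for a convex potential $F$, as in dual space preconditioning (Maddison et al., 2021). One might hope that this weaker goal allows more cluster geometries. As long as clusters are treated separately, it does not.

**Definition 2** (Separated frame)**.** *Let $F:V\to\mathbb R$ be convex and even, with $F(0)=0$. A frame is separated by $F$ if there are odd functions $\varphi_1,\dots,\varphi_m$, none of them linear, such that*
$$\sum_k\varphi_k(t_k)\,e_k\ \in\ \partial F\Big(\sum_kt_ke_k\Big)\qquad\text{for all }t\in\mathbb R^m.\tag{1}$$

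On Example 1, each cluster then follows its own recursion $x_k\leftarrow x_k-\eta\varphi_k(\pi_kh_k'(x_k))$, and all other directions are left alone. The responses $\varphi_k$ may depend on the frame, so different blocks may have different learning rates. Linear responses must be excluded, since gradient descent satisfies (1) for every frame.

**Theorem 3.** *Let $F:V\to\mathbb R$ be tame, convex and even, with $F(0)=0$. For almost every $G$ and every separated frame covering $G$, conclusions (a)–(c) of Theorem 2 hold, with the formula in (c) replaced by*
$$F(Y_j)=\sum_kf_j\big(\sigma_k(Y_j)\big)$$
*for a single even convex function $f_j$. The bound of Corollary 1 also holds.*

## 5 DISCUSSION

Anonymous (2027) introduces axis alignment and spectral alignment as two separate sufficient assumptions. In the settings above they are the two parts of one necessary structure, apart from blocks with two or three clusters. A substantially different optimizer must therefore give up one of our hypotheses. It could cancel frequencies only approximately, target a null set of gradients, be non-monotone, or use more than an averaged gradient.

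Recent analyses quantify the advantage of Muon in associative memories, with orthogonal embeddings (Wang et al., 2026; Li et al., 2026) or random ones (Kim et al., 2026). Lau and Su (2026) choose updates to match the symmetries of a layer. These works take the matrix structure as given, while here it is a conclusion.

The closest mathematical results that we know also assume symmetry. Dadok (1985) and Lewis (1996) start from a group action. Friedman and Russo (1993) and Barnum and Hilgert (2019) characterize matrix-like convex bodies using symmetries of their faces or frames. Bungert et al. (2019) study a weaker kind of orthogonal decomposition, produced by the gradient flow of a norm. Our ten families are the classical ones of Cartan, familiar in physics from Altland and Zirnbauer (1997).

The last step of our proof is the classification theory of Terng and Thorbergsson. The new part is the reduction to it, which shows that frequency cancellation alone produces a smooth isoparametric submanifold with classical roots. Whether Corollary 2 holds with $\varepsilon$ independent of $N$ remains open.

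## REFERENCES

Altland, A. and M. R. Zirnbauer (1997). "Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures". In: *Physical Review B* 55.

Anonymous (2027). *Gradient Cluster Imbalance: Why Large Batches Favor Normalized Optimizers*. Under review at ICLR.

Barnum, H. and J. Hilgert (2019). *Strongly symmetric spectral convex bodies are Jordan algebra state spaces*. arXiv:1904.03753.

Bernstein, J. and L. Newhouse (2024). *Old Optimizer, New Norm: An Anthology*. arXiv:2409.20325.

Bungert, L., M. Burger, A. Chambolle, and M. Novaga (2019). *Nonlinear Spectral Decompositions by Gradient Flows of One-Homogeneous Functionals*. arXiv:1901.06979.

Dadok, J. (1985). "Polar coordinates induced by actions of compact Lie groups". In: *Transactions of the AMS* 288.

van den Dries, L. and C. Miller (1994). "On the real exponential field with restricted analytic functions". In: *Israel Journal of Mathematics* 85.

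Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.

Hoffman, A. J. and H. W. Wielandt (1953). "The variation of the spectrum of a normal matrix". In: *Duke Mathematical Journal* 20.

John, F. (1961). "Rotation and strain". In: *Communications on Pure and Applied Mathematics* 14.

Jordan, K. et al. (2024). *Muon: An Optimizer for Hidden Layers in Neural Networks*.

Kim, J., E. Nichani, D. Wu, A. Bietti, and J. D. Lee (2026). *Sharp Capacity Scaling of Spectral Optimizers in Learning Associative Memory*. arXiv:2603.26554.

Kunstner, F., A. Milligan, R. Yadav, M. Schmidt, and A. Bietti (2024). "Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models". In: *NeurIPS*.

Lau, T. T.-K. and W. Su (2026). *Symmetry-Compatible Principle for Optimizer Design: Embeddings, LM Heads, SwiGLU MLPs, and MoE Routers*. arXiv:2605.18106.

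Lewis, A. S. (1996). "Group invariance and convex matrix analysis". In: *SIAM Journal on Matrix Analysis and Applications* 17.

Li, B., K. Wang, H. Zhong, P. Lu, and L. Wang (2026). *Muon in Associative Memory Learning: Training Dynamics and Scaling Laws*. arXiv:2602.05725.

Maddison, C. J., D. Paulin, Y. W. Teh, and A. Doucet (2021). "Dual space preconditioning for gradient descent". In: *SIAM Journal on Optimization* 31.

Palais, R. S. and C.-L. Terng (1988). *Critical Point Theory and Submanifold Geometry*. Springer.

Pethick, T. et al. (2025). "Training deep learning models with norm-constrained LMOs". In: *ICML*.

Terng, C.-L. (1985). "Isoparametric submanifolds and their Coxeter groups". In: *Journal of Differential Geometry* 21.

Terng, C.-L. (1987). "Submanifolds with flat normal bundle". In: *Mathematische Annalen* 277.

Thorbergsson, G. (1991). "Isoparametric foliations and their buildings". In: *Annals of Mathematics* 133.

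Wang, S. et al. (2026). "Muon Outperforms Adam in Tail-End Associative Memory Learning". In: *ICLR*.

Wilkie, A. J. (1996). "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function". In: *Journal of the AMS* 9.

# APPENDIX

Appendices A and B analyze families of separated frames. Appendix C proves Theorems 2 and 3, Appendix D proves Theorem 1, and Appendix E proves the corollaries.

Throughout, $F$ is either a norm or a tame potential as in Theorem 3. We use two facts about definable sets (Wilkie, 1996; van den Dries and Miller, 1994). A definable function of one variable is eventually monotone. A definable set is a finite disjoint union of smooth submanifolds.

## A HOW SEPARATED FRAMES CAN MOVE

Put $f_k(t)=F(te_k)$. A frame is separated if and only if no $f_k$ is a multiple of $t^2$ and
$$F\Big(\sum_kt_ke_k\Big)=\sum_kf_k(t_k),\qquad F(Y)\ge\sum_kf_k(\langle Y,e_k\rangle)\qquad\text{for all }t,\ Y.\tag{2}$$
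To see this, note that (1) gives $\varphi_k\in\partial f_k$. Integrating (1) along rays gives the equality in (2). The subgradient inequality at the projection of $Y$ on the span of the frame gives the inequality. Conversely, (2) implies (1) for every odd selection $\varphi_k\in\partial f_k$.

A *field* on a connected open set $U$ is a locally Lipschitz map $G\mapsto(e_1(G),\dots,e_m(G))$ whose value at $G$ is a separated frame with $G$ in its span. We write
$$b_k(G)=\langle G,e_k(G)\rangle,\qquad H_k=De_k,\qquad T=\operatorname{span}(e_1,\dots,e_m)^\perp .$$
The derivatives $H_k$ exist almost everywhere. Let $\delta_1,\dots,\delta_m$ be the standard basis of $\mathbb R^m$.

**Lemma 1.** *Every field has the following properties.*

*(a) The functions $f_k$ do not depend on $G$, and $\nabla b_k=e_k$.*

*(b) Almost everywhere, the $H_k$ are symmetric and commute, $H_ke_l=0$, and $\sum_kb_kH_k$ is the orthogonal projection on $T$.*

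*(c) There is a finite set $\mathcal R\subset\mathbb R^m$ of pairwise non-parallel vectors, each with one or two nonzero entries, such that almost everywhere*
$$T=\bigoplus_{\alpha\in\mathcal R}E_\alpha(G),\qquad H_k=\frac{\alpha_k}{\langle\alpha,b\rangle}\,\mathrm{Id}\quad\text{on each nonzero }E_\alpha(G).$$
*The sum is orthogonal. If $\alpha$ has support $\{k,l\}$, then $f_l(t)=r^2f_k(t/r)$ with $r=|\alpha_k/\alpha_l|$.*

*If the field is smooth, (b) and (c) hold everywhere and each $\dim E_\alpha$ is constant.*

*Proof.* **The responses are constant.** Fix $t$, and let $\varphi_k$ be the response at $G$. The subgradient inequality gives
$$F(te_k(G'))-F(te_k(G))\ge-\tfrac12\,t\varphi_k(t)\,|e_k(G')-e_k(G)|^2 .$$
Subgradients are bounded on bounded sets. Exchanging $G$ and $G'$ shows that the left side is $O(|G-G'|^2)$, so $f_k$ is independent of $G$. From now on, fix one odd selection $\varphi_k\in\partial f_k$.

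**Frames do not rotate within their span.** By (2), $F(\sum_lt_le_l(G'))$ does not depend on $G'$. By (1), the function
$$G'\mapsto\Big\langle\sum_k\varphi_k(t_k)e_k(G),\ \sum_lt_le_l(G')\Big\rangle$$
is therefore maximal at $G'=G$. Suppose the field is differentiable at $G$, and fix a direction $X$. The matrix $\omega_{kl}=\langle e_k,H_lX\rangle$ is antisymmetric, by orthonormality. Differentiating with $t$ supported on $\{k,l\}$ gives
$$\big(\varphi_k(t_k)t_l-\varphi_l(t_l)t_k\big)\,\omega_{kl}=0 .$$
Take $t_l=1$. Since $\varphi_k$ is not linear, $\omega_{kl}=0$.

Hence $Db_k\,X=\langle X,e_k\rangle+\langle G,H_kX\rangle=\langle X,e_k\rangle$ almost everywhere. So $b_k$ is $C^1$ with gradient $e_k$, and $H_k$ is symmetric wherever it exists. Symmetry and $\omega=0$ give $H_ke_l=0$. Differentiating $G=\sum_kb_ke_k$ shows that $\sum_kb_kH_k$ is the projection on $T$.

The one-form $\langle e_k,de_l\rangle$ vanishes. By mollification, its distributional exterior derivative is $(X,Y)\mapsto\langle H_kX,H_lY\rangle-\langle H_kY,H_lX\rangle$. Thus $H_kH_l=H_lH_k$ almost everywhere. This proves (a) and (b).

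**At most two clusters turn together.** Let $X\in T$ be a common eigenvector, with $H_kX=n_kX$. By (b), $\langle n,b\rangle=1$. Apply monotonicity of $\partial F$ to the points $\sum_kt_ke_k(G)$ and $\sum_kt_ke_k(G+hX)$, divide by $h^2$, and let $h\to0$. This gives
$$\Big(\sum_kn_k\varphi_k(t_k)\Big)\Big(\sum_kn_kt_k\Big)\ge0\qquad\text{for all }t.$$
For $k$ in the support of $n$, define the odd nondecreasing function $\psi_k(x)=n_k\varphi_k(x/n_k)$. Summing over the support, we have
$$\Big(\sum_k\psi_k(x_k)\Big)\Big(\sum_kx_k\Big)\ge0\qquad\text{for all }x.\tag{3}$$
With two nonzero coordinates, (3) gives $\psi_k(x)\ge\psi_l(y)$ whenever $x>y$. So all the $\psi_k$ have the same right-continuous version $\psi$.

Suppose the support has three elements. Apply (3) to the coordinates $(x',y',-z)$ with $x'\downarrow x$, $y'\downarrow y$ and $z\downarrow x+y$, first with $z<x'+y'$ and then with $z>x'+y'$. This gives $\psi(x)+\psi(y)=\psi(x+y)$. A monotone additive function is linear, so $\varphi_k$ is linear, a contradiction.

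Suppose the support is $\{k,l\}$. Integrating $\psi_k$ and $\psi_l$ gives $f_l(t)=r^2f_k(t/r)$ with $r=|n_k/n_l|$. At most one $r>0$ satisfies this identity. Otherwise $f_k(t)/t^2$ would be periodic in $\log t$. It is eventually monotone, both for norms and for tame $F$, so it would be constant, which is excluded.

Let $\mathcal R$ consist of the vectors $\delta_k$, and of the vectors $r\delta_k\pm\delta_l$ for the pairs $k<l$ for which such an $r$ exists. Then $n$ is parallel to some $\alpha\in\mathcal R$, and $\langle n,b\rangle=1$ gives $n=\alpha/\langle\alpha,b\rangle$. This proves (c).

For a smooth field, these arguments apply at every point. The joint eigenvalues vary continuously, never vanish, and lie on finitely many lines through the origin. The number on each line is therefore constant. □

For a smooth field, call $\alpha\in\mathcal R$ a *root* if $E_\alpha\neq0$. The *graph* of the field has vertices $1,\dots,m$, and joins $k$ and $l$ if some root has support $\{k,l\}$.

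**Lemma 2** (Blocks)**.** *For a smooth field, there is a fixed orthogonal decomposition $V=\bigoplus_IV_I$, indexed by the components $I$ of the graph, such that $e_k(G)\in V_I$ for $k\in I$. If $U$ is a ball, then $(e_k)_{k\in I}$ depends only on the projection $G_I$, and defines a smooth field on a ball of $V_I$ with connected graph.*

*Proof.* The Hessian of $\frac12\sum_{k\in I}b_k^2$ is $P_I=\sum_{k\in I}(e_ke_k^\top+b_kH_k)$. By Lemma 1, this is the orthogonal projection on the span of the $e_k$ with $k\in I$ and of the $E_\alpha$ with $\alpha$ supported in $I$. The projections $P_I$ sum to the identity.

The third derivative $\tau(X,Y,Y')=\langle(D_XP_I)Y,Y'\rangle$ is symmetric in its three arguments. Differentiating $P_I^2=P_I$ shows that it vanishes if $Y$ and $Y'$ both lie in the range of $P_I$, or both in its kernel. Among three vectors taken from these two spaces, two lie in the same one. Hence $\tau=0$ and $P_I$ is constant.

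Let $V_I$ be its range. For $k\in I$ we have $\nabla b_k\in V_I$. On a ball, $b_k$ and $e_k=\nabla b_k$ therefore depend only on $G_I$. A subfamily of a separated frame is separated, and the roots of the restricted field are the roots supported in $I$. □

## B CLASSIFICATION OF A BLOCK

A submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and its shape operators $A_\xi$ along parallel normal fields have constant eigenvalues. Its *focal hyperplanes* at $x$ make up the set of points $x+\xi$, with $\xi$ normal, for which $\mathrm{Id}-A_\xi$ is singular. It is *full* if it lies in no affine hyperplane, and *irreducible* if it is not an orthogonal product. We use three published results.

**Fact 1** (Terng, 1985; 1987)**.** A connected isoparametric submanifold that lies in a sphere is an open subset of a compact connected isoparametric submanifold. The reflections in its focal hyperplanes at a point permute those hyperplanes.

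**Fact 2** (Thorbergsson, 1991)**.** A compact, connected, full, irreducible isoparametric submanifold of codimension at least three is congruent to a principal orbit $K\cdot x\subset\mathfrak p$ of the isotropy representation of an irreducible symmetric space of noncompact type.

For such an orbit, the normal space at $x$ is the maximal abelian subspace $\mathfrak a\ni x$, the focal hyperplanes are the kernels of the restricted roots, and the parallel normal fields are $\kappa x\mapsto\kappa\xi$ with $\xi\in\mathfrak a$ (Palais and Terng, 1988).

**Fact 3** (Cartan's classification; Helgason, 1978, Chapter X)**.** Let $m\ge4$. The irreducible symmetric spaces of noncompact type with Weyl group $A_{m-1}$ are those of $\mathfrak{sl}(m,\mathbb F)$ for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. For these, $\mathfrak p$ consists of the traceless Hermitian matrices. The spaces with Weyl group $B_m$ or $D_m$ are those of:

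- $\mathfrak{so}(m,n)$, $\mathfrak{su}(m,n)$ and $\mathfrak{sp}(m,n)$, with $\mathfrak p$ the real, complex and quaternionic $m\times n$ matrices;
- $\mathfrak{sp}(m,\mathbb R)$ and $\mathfrak{sp}(m,\mathbb C)$, with $\mathfrak p$ the complex symmetric and the quaternionic skew-Hermitian matrices;
- $\mathfrak{so}(n,\mathbb C)$ and $\mathfrak{so}^*(2n)$ with $m=\lfloor n/2\rfloor$, with $\mathfrak p$ the real and the complex skew-symmetric matrices.

In each case $K$ acts by left and right multiplication by unitary matrices. One can take $\mathfrak a=\{\sum_kt_kZ_k\}$, with $\sum_kt_k=0$ in type $A$. The root hyperplanes are $t_k=t_l$ in type $A$, are $t_k=\pm t_l$ in type $D$, and are $t_k=\pm t_l$ and $t_k=0$ in type $B$.

**Proposition 1.** *If a smooth field has a connected graph, then $\dim V\ge m(m+1)/2$. If also $m\ge4$, the $f_k$ are all equal, and the following holds for each connected component $M$ of a level set of $b$. There is a linear isometry from $V$ onto a matrix space of rank $m$ under which the frame is spectrally aligned at every point of $M$.*

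*Proof.* The case $m=1$ is trivial, so let $m\ge2$.

**The level sets are isoparametric.** By Lemma 1, $M$ is a submanifold with normal frame $e_1,\dots,e_m$. This frame is parallel, because each $H_k$ takes values in $T$. The shape operators $-H_k|_T$ have constant eigenvalues on $M$. Also $|G|=|b|$, so $M$ lies in a sphere.

For $\xi=\sum_k(t_k-b_k)e_k$, the operator $\mathrm{Id}-A_\xi$ acts on $E_\alpha$ as $\langle\alpha,t\rangle/\langle\alpha,b\rangle$. The focal hyperplanes are therefore $\{\sum_kt_ke_k:\langle\alpha,t\rangle=0\}$. By Fact 1, the reflection of one root in another is parallel to a root.

**The roots are of classical type.** Let $\alpha$ and $\beta$ be roots with supports $\{k,l\}$ and $\{l,j\}$, where $j\ne k$. The reflection $\beta-2\alpha_l\beta_l\,\alpha/|\alpha|^2$ has nonzero entries at $j$ and $k$. By Lemma 1(c), its entry at $l$ must vanish, which means $\alpha_k^2=\alpha_l^2$. It also follows that $j$ and $k$ are adjacent.

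The graph is thus complete, and $\dim V\ge m+\binom m2$. If $m\ge3$, every root with two entries is $\delta_k\pm\delta_l$, and Lemma 1(c) shows that all the $f_k$ are equal.

Now let $m\ge4$. Change the signs of the $e_k$ so that $\delta_k-\delta_l$ is a root along each edge of a spanning tree. The corresponding reflections generate all permutations of the coordinates. So, up to sign, every $\delta_k-\delta_l$ is a root. If one $\delta_k+\delta_l$ is a root, then all are. If one $\delta_k$ is a root, then all the $\delta_k$ and all the $\delta_k+\delta_l$ are. The arrangement of focal hyperplanes therefore has type $A_{m-1}$, $D_m$ or $B_m$.

**Identifying the space.** In type $A$ we have $\sum_kH_k=0$, so $u=m^{-1/2}\sum_ke_k$ is constant. In that case, translate $M$ along $u$ into $u^\perp$, where it has codimension $m-1\ge3$.

In all types, the roots now span the normal space and cannot be split into two orthogonal sets. The compact extension of $M$ is therefore full and irreducible. Facts 2 and 3 identify it with a principal orbit in one of the listed spaces $\mathfrak p$. On both sides the origin is the only common point of the focal hyperplanes, so the identification is linear. Rescale it to be an isometry for the inner product of Section 2.1, and use $K$ to send the normal space at a base point to $\mathfrak a$.

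**Identifying the frame.** At the base point, the arrangement has its standard form both in the coordinates $e_k$ and in the coordinates $Z_k$. These coordinates differ by an isometry of $\mathfrak a$ that preserves the arrangement.

- In type $B_m$, and in type $D_m$ with $m\ge5$, every such isometry is a signed permutation.
- In type $D_4$, it is an element of the Weyl group composed with a diagram automorphism. The algebras of this type are $\mathfrak{so}(4,4)$ and $\mathfrak{so}(8,\mathbb C)$. For both, permuting the Chevalley generators lifts the diagram automorphism to an automorphism that commutes with the Cartan involution. This gives an isometry of $\mathfrak p$ that maps orbits to orbits, and we absorb it into the identification.
- In type $A_{m-1}$, it is a permutation up to a global sign, and we absorb the sign. We then extend the identification by $u\mapsto\mathrm{Id}/\sqrt m$. Up to order, this sends $e_k$ to $E_{kk}$.

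So $e_k=\pm Z_k$ at the base point, up to order. Since the $e_k$ are parallel and $M$ is connected, at every point of $M$ we have $e_k=\pm\kappa Z_k$ for some $\kappa\in K$. This frame is spectrally aligned. □

## C PROOFS OF THEOREMS 2 AND 3

Definition 1 does not restrict the update outside the span of the frame. The next lemma shows that, for a smooth family of frames, this part of the update vanishes.

**Lemma 3.** *Let $F$ be a norm. Suppose that on an open set, $G\mapsto(e_k(G))$ is smooth and is a balanced frame with $G$ in its span. Then these frames are separated.*

*Proof.* Fix $G$. For $s\in\{\pm1\}^m$, choose $\Phi_s\in\partial F(\sum_ks_ke_k(G))$. Then $\langle\Phi_s,Y\rangle\le F(Y)$ for all $Y$, and $\sum_k\langle\Phi_s,s_ke_k(G)\rangle=m$. Hence $\langle\Phi_s,s_ke_k(G')\rangle\le1$, with equality at $G'=G$.

It follows that $\Phi_s$ is orthogonal to the sum $T'$ of the ranges of the $De_k$. The projection of $\Phi_s$ on the span of the frame is $\sum_ks_ke_k$. So the $\Phi_s$ span at least $m$ dimensions, and $\dim T'\le N-m$.

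Differentiating $G=\sum_kb_ke_k$ shows that $\sum_kb_kDe_k$ has rank at least $N-m$. Thus $\dim T'=N-m$, and $\sum_kt_kDe_k$ maps onto $T'$ for all $t$ near $b$. Since $|\sum_kt_ke_k(G')|$ is constant in $G'$, the vector $\sum_kt_ke_k(G)$ is orthogonal to $T'$ for these $t$. Hence $T'$ is the orthogonal complement of the frame, and $\Phi_s=\sum_ks_ke_k$. Maximizing over $s$ gives $F(Y)\ge\sum_k|\langle Y,e_k\rangle|$, which is (2). □

*Proof of Theorems 2 and 3.* For each $m\le N$, consider the pairs $(G,e)$ in which $e$ is a frame of size $m$ that covers $G$ and is balanced (Theorem 2) or separated (Theorem 3). By Definition 1 and (2), this set is definable. Split it into finitely many smooth manifolds.

By Sard's theorem, almost every $G$ is a regular value of the projection $(G,e)\mapsto G$ on all of these manifolds. For such a $G$, every pair $(G,e)$ lies on a smooth section defined on a ball around $G$. This section is a smooth field, by Lemma 3 in the case of Theorem 2.

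Lemma 2 gives the blocks, and Proposition 1 gives their dimensions. This proves (a). For $Y$ in the ball, $Y_I=\sum_{k\in I}b_k(Y)e_k(Y)$, so (2) gives (b).

For (c), work in one block, and let $M$ be the component of the level set through $G_I$. Because $H_ke_l=0$, the frame is constant along the integral curves of any constant combination of the $e_l$. These curves are therefore straight lines. For $Y$ close to $G$, the point
$$Y_I+\sum_{k\in I}\big(b_k(G)-b_k(Y)\big)e_k(Y)$$
thus lies in $M$ and has the same frame as $Y_I$. By Proposition 1, this frame is spectrally aligned. The singular values of $Y_I$ are then the $|b_k(Y)|$, and (2) gives $F(Y_I)=\sum_kf(\sigma_k(Y_I))$, where $f$ is the common value of the $f_k$. In Theorem 2, $f(t)=|t|$. □

## D PROOF OF THEOREM 1

Without tameness we have to prove that the field is smooth. We use a soft form of the rigidity of near-isometries (John, 1961).

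**Lemma 4.** *There is an $\varepsilon_N>0$ with the following property. Let $R$ be a $(1+\varepsilon_N)$-bi-Lipschitz map from a connected open subset of $\mathbb R^N$ into $\mathbb R^N$, with $DR$ symmetric almost everywhere. Then the number of positive eigenvalues of $DR$ is constant almost everywhere.*

*Proof.* Let $A(y,\rho)$ be the average of $DR$ over a closed ball of center $y$ and radius $\rho$ in the domain. We claim that it is invertible if $\varepsilon_N$ is small.

Otherwise, rescaling gives maps of the unit ball that fix $0$, have bi-Lipschitz constants tending to $1$, and have singular average derivatives. A subsequence converges uniformly to a distance-preserving map, which is linear and orthogonal. The average derivatives converge to this map, since they are boundary integrals. This is a contradiction.

The matrix $A(y,\rho)$ is thus symmetric, invertible and continuous on the connected set of admissible pairs $(y,\rho)$. Its signature is constant. For almost every $y$, it tends to the invertible matrix $DR(y)$ as $\rho\to0$. □

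*Proof of Theorem 1.* Let $m$ be the largest size of a balanced frame.

**Step 1: balanced frames of size $m$ are separated.** Every vector lies in the span of a balanced frame of size at most $m$. Hence $F\le\sqrt m\,|\cdot|$, and all subgradients of $F$ have length at most $\sqrt m$.

Take a balanced frame of size $m$ and signs $s_k$, and put $y=\sum_ks_ke_k$. A subgradient $\Phi$ at $y$ satisfies $\langle\Phi,y\rangle=m=|y|^2$. Equality in Cauchy–Schwarz gives $\Phi=y$. Therefore
$$\sum_k|\langle e_k,Y\rangle|\le F(Y)\qquad\text{for all }Y,\tag{4}$$
and the frame is separated.

**Step 2: a Lipschitz field.** We adapt the argument of Hoffman and Wielandt (1953). For balanced frames $e,e'$ of size $m$, write $\langle e_k,e'_l\rangle=s_{kl}w_{kl}$ with $w_{kl}\ge0$ and $s_{kl}=\pm1$. By (4), the row and column sums of $w$ are at most $1$. Add entries $w_{k0},w_{0l}\ge0$ that bring these sums to $1$, with $w_{00}=0$ and $s_{k0}=s_{0l}=1$. With $x_0=y_0=0$, expanding the square gives
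$$\Big|\sum_kx_ke_k-\sum_ly_le'_l\Big|^2=\sum_{k,l\ge0}w_{kl}\,(x_k-s_{kl}y_l)^2 .\tag{5}$$

We use (5) as follows. Suppose an odd function $g$ satisfies $\lambda|a-a'|\le|g(a)-g(a')|\le\Lambda|a-a'|$ on a symmetric set containing $0$ and all the coefficients. Then applying $g$ to the coefficients multiplies the distance between the two vectors by a factor in $[\lambda,\Lambda]$.

On the open set $O=\{F>\sqrt{m-1}\,|\cdot|\}$, every covering balanced frame has size exactly $m$. Let $\Omega\subset O$ consist of the points that can be written as $\sum_kb_ke_k$ with $b_1>\dots>b_m>0$. Taking $b$ near $(1,\dots,1)$ shows that $\Omega$ is nonempty.

Let $G\in\Omega$, and let $G'=\sum_lb'_le'_l\in O$ be close to $G$, with positive sorted coefficients. Row $k$ of (5) has total weight $1$. So $b_k$ is within $|G-G'|$ of $0$ or of some $b'_l$. The $b_k$ are distinct and positive, so for $G'$ close enough this forces $|b_k-b_k'|\le|G-G'|$ for all $k$. Thus $\Omega$ is open, and $b$ is well defined and continuous on it.

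Next take an odd Lipschitz $g$ that equals $1$ near $b_k(G)$ and vanishes near $0$ and near the other $b_l(G)$. Then (5) shows that $e_k$ is well defined and locally Lipschitz. We have a field on each component of $\Omega$. Since $f_k(t)=|t|$, Lemma 1 applies with $\mathcal R=\{\delta_k\}\cup\{\delta_k\pm\delta_l:k<l\}$.

**Step 3: the multiplicities are locally constant.** Fix $G_0\in\Omega$, a vector $s\in\{0,\pm1\}^m$ and a small $\varepsilon>0$. Choose $x^0$ with $\|x^0-s\|_\infty<\varepsilon$ whose entries have distinct nonzero absolute values. On a small ball $U$ around $G_0$, define
$$x(G)=x^0+b(G)-b(G_0),\qquad S(G)=\sum_kx_ke_k,\qquad\tilde S(G)=\sum_k(2s_k-x_k)e_k .$$
We take $U$ small enough that $\|x(G)-s\|_\infty<\varepsilon$ on it.

The map $S$ applies to the coefficients an odd function that is a translation on a short interval around each $b_k(G_0)$. For small $U$, this function is bi-Lipschitz on the union of these intervals, their negatives and $\{0\}$. By (5), $S$ is bi-Lipschitz. By invariance of domain, $S(U)$ is open and connected.

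The map $R=\tilde S\circ S^{-1}$ applies $a\mapsto2[a]-a$ to the coefficients, where $[a]$ is the nearest integer. This odd function is $(1+O(\varepsilon))$-bi-Lipschitz on the $\varepsilon$-neighborhood of $\{0,\pm1\}$. By (5), so is $R$.

By Lemma 1, for almost every $G$, the derivatives $DS$ and $D\tilde S$ equal $\mathrm{Id}$ and $-\mathrm{Id}$ on the span of the frame. On $E_\alpha$ they equal $\langle\alpha,x\rangle/\langle\alpha,b\rangle$ and $\langle\alpha,2s-x\rangle/\langle\alpha,b\rangle$. So $DR$ at $S(G)$ is symmetric. It equals $-\mathrm{Id}$ on the span of the frame, and on $E_\alpha$ it has the eigenvalue
$$\frac{\langle\alpha,2s-x\rangle}{\langle\alpha,x\rangle}.$$
This is $-1$ if $\langle\alpha,s\rangle=0$, and positive otherwise. Bi-Lipschitz maps preserve null sets, so Lemma 4 shows that
$$d(s)=\sum_{\alpha:\ \langle\alpha,s\rangle\ne0}\dim E_\alpha(G)$$
is constant almost everywhere near $G_0$.

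Write $\mu^\pm_{kl}=\dim E_{\delta_k\pm\delta_l}$. Then
$$d(\delta_k)+d(\delta_l)-d(\delta_k\pm\delta_l)=\mu^\pm_{kl}+2\mu^\mp_{kl}.$$
These two equations determine $\mu^+_{kl}$ and $\mu^-_{kl}$, and $d(\delta_k)$ then determines $\dim E_{\delta_k}$. All multiplicities are therefore constant almost everywhere near $G_0$.

**Step 4: smoothness.** Near $G_0$, the functions $b_k$ are $C^{1,1}$ and satisfy
$$\Delta b_k=\operatorname{tr}H_k=\sum_\alpha\dim E_\alpha\,\frac{\alpha_k}{\langle\alpha,b\rangle}$$
almost everywhere, hence weakly. The denominators do not vanish on $\Omega$, so the right side is a smooth function of $b$. Repeated use of interior Schauder regularity shows that $b$ is smooth. So is the field $e_k=\nabla b_k$.

**Step 5: from one level set to the whole space.** The level set $\{G\in\Omega:b(G)=b(G_0)\}$ is the image of the compact set of balanced frames of size $m$ under $e\mapsto\sum_kb_k(G_0)e_k$. Its component $M$ through $G_0$ is therefore a compact smooth submanifold, possibly a point.

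For any $Y\in V$, the function $\langle Y,\cdot\rangle$ attains its maximum on $M$ at some $G$. There $Y$ is normal to $M$, so it lies in the span of the frame at $G$. The frames along $M$ thus account for every vector of $V$.

Apply Lemma 2 on the component of $\Omega$ that contains $M$. Each $e_k(G)$ lies in a fixed block, so $F(Y)=\sum_IF(Y_I)$ for all $Y$. Moreover, the restriction of $F$ to each $V_I$ again satisfies the hypothesis of the theorem.

If there are several blocks, we conclude by induction on the dimension. If there is one, Proposition 1 gives $N\ge m(m+1)/2$. For $m\ge4$, it also identifies $V$ with a matrix space in which all frames along $M$ are spectrally aligned. Every $Y$ then has the form $\sum_kt_kAZ_kB$ with $F(Y)=\sum_k|t_k|=\sum_k\sigma_k(Y)$.

**The converse.** Every element of a matrix space has the form $\sum_kt_kAZ_kB$, with $A,B$ unitary and each $AZ_kB$ in the space. This is the singular value decomposition, the spectral theorem, or the Takagi or Youla normal form. These frames are balanced by $\sum_k\sigma_k$. In an orthogonal sum with $F(G)=\sum_jF(G_j)$, a union of balanced frames from different blocks is balanced. □

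## E PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* In Theorems 2 and 3, $m=\sum_jm_j$ by construction. The same holds in Theorem 1. Unions of frames give $m\ge\sum_jm_j$. For the reverse inequality, apply
$$F(G)\le\sum_j\sqrt{m_j}\,|G_j|\le\Big(\sum_jm_j\Big)^{1/2}|G|$$
to the sum of the vectors of a largest balanced frame.

Summing the dimension bounds and using Cauchy–Schwarz gives $2N-m\ge\sum_jm_j^2\ge m^2/J$. □

*Proof of Corollary 2.* Suppose not, and take counterexamples $F_n$ with $\varepsilon_n\to0$. For large $n$, the families in the hypothesis have at most $N$ members and Gram matrices close to the identity. Hence $\frac12|\cdot|\le F_n\le2\sqrt N\,|\cdot|$. By Arzelà–Ascoli, a subsequence converges uniformly on the unit sphere to a norm $F$.

Fix $G\ne0$. Along a further subsequence, the families whose span contains $G$ have a fixed size and converge. Their limit is a frame that is balanced by $F$ and has $G$ in its span. So $F$ satisfies the hypothesis of Theorem 1. For large $n$ along the subsequence, $F_n$ is within a factor $1+\gamma$ of $F$, a contradiction. □
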